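\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\prog}{\mathcal{P}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\tm}{\mathsf{time}}
\newcommand{\addr}{\mathsf{addr}}
\newcommand{\isu}{\mathsf{isu}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\po}{\rightarrow_{\mathsf{po}}}
\newcommand{\sto}{\rightarrow_{\mathsf{st}}}
\newcommand{\src}{\rightarrow_{\mathsf{src}}}
\newcommand{\cfl}{\rightarrow_{\mathsf{cf}}}
\newcommand{\hb}{\rightarrow_{\mathsf{hb}}}
\newcommand{\stinst}{\mathsf{stinst}}
\newcommand{\ldinst}{\mathsf{ldinst}}
\newcommand{\mem}{\mathtt{mem}}
\newcommand{\buf}{\mathtt{buf}}
\newcommand{\acc}{\mathtt{acc}}
\newcommand{\adr}{\mathtt{adr}}
\newcommand{\flag}{\mathtt{hb}}
\newcommand{\suc}{\mathtt{suc}}
\newcommand{\assert}{\mathtt{assert}\ }
\newcommand{\LD}{\mathsf{ld}}
\newcommand{\ST}{\mathsf{st}}
\newcommand{\true}{\mathsf{true}}

\begin{document}

\title{A Short Proof that Robustness against TSO Reduces to SC Reachability}
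\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bouajjani, Derevenetc, and Meyer showed that a program with loads, stores, and fences is robust against Total Store Ordering (TSO) exactly when it has no feasible attack, a violation of a special shape in which one thread alone delays stores. This reduces robustness to quadratically many reachability queries under Sequential Consistency (SC), each in a program of linear size. No bound is needed on the data domain, the addresses, the number of threads, or the buffers.

We give a short, self-contained proof of this theorem. The original argument minimizes the number of delays and depends on a separate locality lemma. We minimize the number of executed instructions and consider the thread whose last instruction takes effect last. This instruction leads directly to an attack, and one rescheduling of the remaining instructions shows that the attack is feasible.
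\end{abstract}

\section{Introduction}

Under Sequential Consistency (SC)~\cite{Lamport}, a store reaches memory as soon as it is executed. Under Total Store Ordering (TSO), the model of x86 processors~\cite{Sewell}, it first waits in a buffer, where later loads of its thread can overtake it. A program is \emph{robust} if buffering creates no new pattern of dependencies, that is, if each TSO computation has the trace~\cite{ShashaSnir} of an SC computation.

Bouajjani, Derevenetc, and Meyer~\cite{BDM} proved that robustness can be checked by an SC reachability analysis. Their result has two parts. The first is a normal form: a non-robust program has a computation in which one thread, the \emph{attacker}, delays a store past a load, while the other threads run under SC and connect the load back to the store. The second is an instrumentation that searches for such computations under SC.

The difficulty lies in the normal form. The proof in~\cite{BDM} starts from a violation with the fewest delays and needs the \emph{locality lemma} of~\cite{BMM}, by which only one thread delays in such a violation. Locality rests on three further lemmas: stores are delayed only past loads, happens-before paths survive the insertion of actions, and unrelated actions of a minimal violation can be reordered. It then follows from an analysis of three ways in which the delays of two threads can be positioned. Further minimality arguments yield the final shape.

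We obtain the normal form without counting delays and without comparing the delays of different threads. Take a violation with the fewest executed instructions. The last instruction of a thread lies on every happens-before cycle unless some load reads from it, since otherwise we could delete it. We use this observation twice. Let $e$ be the one among the threads' last instructions that takes effect last. Then $e$ lies on a cycle, and its successor is a store $s$ that is still buffered when all threads have stopped. The thread of $s$ is the attacker. Its own last instruction lies on every cycle too, and this is the load of the attack. We now run everything except $e$ in an SC order, hold back the attacker's stores from $s$ on, and append $e$. The other threads delay nothing by construction.

Section~\ref{sec:attacks} carries out this argument. Section~\ref{sec:instr} recalls the instrumentation of~\cite{BDM} and verifies it, so that the whole reduction is proved from the definitions. The setting is that of~\cite{BDM} and, as in the proofs given there, does not include locked instructions.

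\paragraph{Related work:}
The theorems, the notions of attack and witness, and the instrumentation are all from~\cite{BDM}. Our contribution is the proof of Theorem~\ref{thm:attacks}. Derevenetc, Meyer, and Schweizer~\cite{DMS} extend locality to other store-atomic models. They retain the method of~\cite{BMM}, with a lexicographic cost made of delays, reorderings, and length.

Removing one instruction from a shortest violation is a known technique. It underlies the borderline executions of Burckhardt and Musuvathi~\cite{BM} and the non-robustness witnesses of Lahav and Margalit~\cite{LM} for release/acquire. Rebuilding a violation along an SC order of the remaining instructions is also known, from work on PGAS~\cite{CDMM}, Power~\cite{DM}, and RDMA~\cite{AARS}. We borrow both ideas. As pointed out in~\cite{DMS}, the normal forms that length minimization gave for PGAS and Power allow all threads to delay. Recently, Kobus Conrado et al.~\cite{KSAP} used the removal of a maximal event to bound the pathwidth of violations. They obtain a \textsc{PSpace} bound for a large class of memory models, for programs with finitely many threads, locations, and values. To our knowledge, the single-attacker form has not been derived by this technique before. What makes it possible is the choice of $e$, together with the second removal in the attacker.

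\section{Parallel Programs}

\paragraph{Syntax}
A program $\prog$ has finitely many threads. A thread has private registers, an initial label, and finitely many instructions, each leading from one label to another. Several instructions may start at the same label. An instruction is a load $r\leftarrow\mem[a]$, a store $\mem[a]\leftarrow v$, a fence, an assignment $r\leftarrow v$, or an assertion $\assert v$, which blocks if $v=0$. Here $r$ is a register, and $a$ and $v$ are expressions over registers. Values and addresses come from a common, possibly infinite, domain that contains $0$.

Our running example is the core of Dekker's protocol:
\[
t_1:\ \ \mem[x]\leftarrow 1;\ r_1\leftarrow\mem[y]
\qquad\qquad
t_2:\ \ \mem[y]\leftarrow 1;\ r_2\leftarrow\mem[x].
\]

\paragraph{TSO Semantics}
Each thread has an unbounded FIFO buffer. Initially the buffers are empty and all registers and addresses hold $0$. A store instruction \emph{issues} its address and value to the buffer of its thread. At any moment, the oldest entry of a buffer may be removed and \emph{committed} to memory. A load returns the newest entry for its address in the buffer of its thread, and reads from memory if there is no such entry. A fence requires the buffer of its thread to be empty. A \emph{TSO computation} is a finite sequence of such actions that starts in the initial state and ends with all buffers empty.

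An \emph{event} is one execution of an instruction. A store event $p$ consists of two actions, the issue $\isu_p$ and the commit $\com_p$. Any other event consists of one action. We say that an event is \emph{executed} at its first action, and we write $\tm(p)$ for the position of the last action of $p$. Thus a store is executed when it is issued, but its time is that of its commit. The address of a load or store $p$ is $\addr(p)$.

\paragraph{SC Semantics}
A store is \emph{delayed} if its commit does not immediately follow its issue. For a store $p$ that is not delayed, we abbreviate $\isu_p\cdot\com_p$ to $p$. An \emph{SC computation} is a TSO computation without delayed stores, and so is simply a sequence of events.

\section{TSO Robustness}

The \emph{trace} $\Tr(\tau)$ of a computation $\tau$ is a graph on its events. A node is labelled by its thread and, for a load or store, by its kind, address, and value. There are four types of edges.
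\begin{itemize}
\item \emph{Program order}: $p\po q$ if one thread executes $p$ and later $q$.
\item \emph{Store order}: $p\sto q$ if $p$ and $q$ are stores to one address and $p$ commits first.
\item \emph{Source}: $p\src q$ if the load $q$ takes its value from the store $p$.
\item \emph{Conflict}: $p\cfl q$ if $p$ is a load and $q$ follows the source of $p$ in store order. A load of the initial value has such an edge to every store to its address.
\end{itemize}
Their union is the \emph{happens-before relation} $\hb$. A \emph{violation} is a TSO computation whose trace is not the trace of an SC computation. The program is \emph{robust} if it has no violation.

Store order and conflict edges go forward in time:
\begin{equation}\label{eq:forward}
\text{if $p\sto q$ or $p\cfl q$, then $q$ is a store to $\addr(p)$ and $\tm(p)<\tm(q)$.}
\end{equation}
Only conflicts need a comment. A load from memory sees the latest commit to its address, so $q$ has yet to commit. For a load from the buffer, even the source has yet to commit.

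\begin{lemma}[\cite{ShashaSnir}]\label{lem:ss}
A TSO computation is a violation iff its trace has a cycle. If the trace is acyclic, every topological order of its events is an SC computation with the same trace.
\end{lemma}
\begin{proof}
In an SC computation all edges go forward, so its trace is acyclic. Conversely, consider a topological order of an acyclic trace. It respects program order and store order, and it puts each load after its source and before all later stores to that address. When the events are run in this order under SC, each load therefore keeps its source. By induction, every thread executes the same instructions with the same values. \qed
\end{proof}

In Dekker's protocol, let $s_i$ and $\ell_i$ be the store and load events of $t_i$. Then
\[
\tau_{\mathrm{Dek}}=\isu_{s_1}\cdot\isu_{s_2}\cdot\ell_1\cdot\ell_2\cdot\com_{s_1}\cdot\com_{s_2}
\]
is a violation, with the cycle $s_1\po\ell_1\cfl s_2\po\ell_2\cfl s_1$.

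A violation is \emph{shortest} if no violation of the program has fewer events. The \emph{last event} of a thread is the last one in program order. For a trace $T$, we write $T-p$ for $T$ without the node $p$. Minimality enters our proof only through the following lemma.

\begin{lemma}\label{lem:delete}
Let $T$ be the trace of a shortest violation. Let $p$ be the last event of a thread, and assume that no load reads from $p$. Then $p$ lies on every cycle of $T$, and the other events can be ordered into an SC computation with trace $T-p$.
\end{lemma}
\begin{proof}
Delete the actions of $p$. Its thread executes nothing after $p$, the remaining commits are still in FIFO order, and every load keeps its source. We obtain a TSO computation with trace $T-p$. It has fewer events and hence is not a violation. Both claims follow from Lemma~\ref{lem:ss}. \qed
\end{proof}

\section{Attacks on TSO Robustness}\label{sec:attacks}

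We recall the normal form and then show that every non-robust program has a computation of this form.

\begin{definition}[\cite{BDM}]\label{def:attack}
An \emph{attack} is a triple $A=(t,\stinst,\ldinst)$ of a thread $t$, the \emph{attacker}, and a store and a load instruction of $t$. The other threads are \emph{helpers}. A \emph{TSO witness} for $A$ is a TSO computation
\[
\tau_1\cdot\isu_s\cdot\tau_2\cdot\ell\cdot\tau_3\cdot\com_s\cdot\tau_4
\]
with the following properties.
\begin{description}
\item[(W1)] No helper delays a store.
\item[(W2)] The events $s$ and $\ell$ are executions of $\stinst$ and $\ldinst$ by $t$. The store $s$ is the first one that $t$ delays, and $\tau_3$ contains no action of $t$.
\item[(W3)] The store $s$ and all events of $\tau_3$ are reachable from $\ell$ by happens-before paths that run from left to right through $\ell\cdot\tau_3\cdot\com_s$.
\item[(W4)] The suffix $\tau_4$ consists of commits of stores that $t$ issued before $\ell$.
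\item[(W5)] No store committed in $\com_s\cdot\tau_4$ has the address of $\ell$.
\end{description}
The attack is \emph{feasible} if it has a TSO witness.
\end{definition}

The left-to-right condition in (W3) is implicit in~\cite{BDM} and explicit in~\cite{DMS}. We return to it in Remark~\ref{rem:paths}.

A \emph{candidate} is a TSO computation of the above form that satisfies all conditions except possibly (W3). Two events are \emph{dependent} if they belong to the same thread, or if they access the same address and at least one is a store. The two ends of any happens-before edge are dependent. In a candidate, an event of $\ell\cdot\tau_3$ is \emph{linked} if it is $\ell$ or depends on an earlier linked event. The next lemma collects two routine facts that also occur in~\cite{BDM}.

\begin{lemma}\label{lem:linked}
Consider a candidate for $A$.
\begin{enumerate}
\item[(a)] It satisfies (W3) iff all events of $\tau_3$ are linked and one of them accesses $\addr(s)$.
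\item[(b)] If some linked event accesses $\addr(s)$, then $A$ is feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
By (W1), (W2), and (W5), all loads and stores in $\ell\cdot\tau_3$ act directly on memory.

(a) Let $p$ precede $q$ in $\ell\cdot\tau_3$, and let the two be dependent. Then $p\hb q$, or $p\sto p'\src q$ for a store $p'$ between them. So the linked events are exactly those reachable from $\ell$ from left to right. The events of $\ell\cdot\tau_3$ with an edge to $s$ are the accesses to $\addr(s)$, and $\ell$ is not one of them by (W5).

(b) The first event of $\tau_3$ that is not linked is independent of all earlier events of $\ell\cdot\tau_3$. It commutes with them, so we can move it to the end of $\tau_2$. This gives a candidate with the same linked events. We repeat until (a) applies. \qed
\end{proof}

\begin{theorem}[Characterization of Robustness with Attacks]\label{thm:attacks}
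A program is robust iff none of its attacks is feasible.
\end{theorem}
\begin{proof}
A witness has the cycle $s\po\ell\hb^+s$, so it is a violation. For the converse, let $\tau$ be a shortest violation, $T$ its trace, and $C$ a simple cycle in $T$.

\medskip\noindent\emph{The store.}
Among the last events of the threads, let $e$ be the one with the largest time. Then no event of $\tau$ is executed after $\tm(e)$. No load reads from $e$, because a load of the same thread would follow $e$ in program order, and a load of another thread would be executed after $\tm(e)$. By Lemma~\ref{lem:delete}, $e$ lies on $C$. Let $s$ be its successor on $C$. The edge from $e$ to $s$ is neither a program order nor a source edge. By~\eqref{eq:forward}, $s$ is a store to $\addr(e)$ and $\tm(s)>\tm(e)$.

Let $t$ be the thread of $s$, and let $D$ consist of $s$ and all later stores of $t$. Buffers are FIFO, so all stores in $D$ commit after $\tm(e)$, when every event has been executed. This has two consequences.
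\begin{enumerate}
\item[(i)] Thread $t$ executes no fence after $s$.
\item[(ii)] A load has its source in $D$ iff some store in $D$ to its address precedes it in program order. The source is then the last such store.
\end{enumerate}

\noindent\emph{The load.}
Let $\ell$ be the last event of $t$. The choice of $e$ gives $\tm(\ell)\le\tm(e)$, so $\ell\notin D$. Hence $s\po\ell$, and $\ell$ is not a store. By Lemma~\ref{lem:delete}, $\ell$ lies on every cycle. Let $w$ be its successor on $C$. Only conflict edges can leave $\ell$, so $\ell$ is a load and $\ell\cfl w$.

Suppose that $\ell$ had a source $d\in D$. Then $s\po^*d\sto w$, and following $C$ from $w$ back to $s$ would give a cycle that avoids $\ell$. As there is no such cycle, (ii) yields:
\begin{enumerate}
\item[(iii)] No store in $D$ has the address of $\ell$.
\end{enumerate}
Since $\addr(e)=\addr(s)$, it follows that $e\ne\ell$. So $e$ does not belong to $t$.

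\medskip\noindent\emph{The witness.}
By Lemma~\ref{lem:delete}, the events other than $e$ form an SC computation
\[
\sigma=\sigma_1\cdot s\cdot\sigma_2\cdot\ell\cdot\sigma_3
\]
with trace $T-e$. There is no event of $t$ in $\sigma_3$. We append $e$ and postpone the commits of $D$ to the end:
\[
\tau'=\sigma_1\cdot\isu_s\cdot\sigma_2'\cdot\ell\cdot\sigma_3\cdot e\cdot\com_s\cdot\tau_4.
\]
Here $\sigma_2'$ is $\sigma_2$ without the commits of $t$, and $\tau_4$ lists these commits in order.

We check that $\tau'$ is a TSO computation. By (i), all fences still find empty buffers. Every load of $\sigma$ keeps its source. Indeed, if the source is in $D$, then by (ii) it is the newest entry for that address in the buffer of the loading thread. Otherwise, again by (ii), this buffer has no entry for the address and the load reads from memory. The last commit to the address before the load in $\sigma$, if there is one, is then not from $D$, and so it is still the last one in $\tau'$. Finally, the thread of $e$ arrives at the label and register values from which it executed $e$ in $\tau$. Loads and stores never block, so it can repeat this instruction, with the same address. If $e$ is a load, the value it returns is irrelevant.

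By construction and by (iii), $\tau'$ is a candidate, with $\tau_3=\sigma_3\cdot e$, for the attack given by $t$ and the instructions of $s$ and $\ell$. Follow $C$ from $\ell$ to $e$. All edges of this path but the last belong to $T-e$ and so go forward in $\sigma$. The last one ends in $e$, which comes after $\sigma_3$. Consecutive events on the path are dependent, so $e$ is linked. It accesses $\addr(s)$, and the attack is feasible by Lemma~\ref{lem:linked}(b). \qed
\end{proof}

In our example, $\tau_{\mathrm{Dek}}$ is a shortest violation in which both threads delay. The proof selects $e=\ell_2$, $s=s_1$, and $\ell=\ell_1$. It obtains $\sigma=s_1\cdot\ell_1\cdot s_2$ and the witness $\isu_{s_1}\cdot\ell_1\cdot s_2\cdot\ell_2\cdot\com_{s_1}$.

\section{Instrumentation}\label{sec:instr}

Fix an attack $A=(t,\stinst,\ldinst)$. Up to notation, the program $\prog_A$ below is the one of~\cite{BDM}. It extends the domain by fresh addresses, all initially $0$, and by the values stored in them. For each original address $a$ there are two new ones. The address $\buf[a]$ holds $0$ or a tagged value $\langle v\rangle\ne0$, and stands for the attacker's buffer. The address $\acc[a]$ holds an access type from $0<\LD<\ST$, and records linked accesses to $a$. Three more addresses are called $\adr$, $\flag$, and $\suc$.

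Each thread starts in its original code and receives a copy of this code with fresh labels. A rule below describes a block of code for an instruction from label $l$ to label $l'$. For instance, ``original to copy'' means that the block leads from the original $l$ to the copy of $l'$. The letters $a$ and $v$ denote the values of the instruction's expressions at the start of the block. A block abbreviates a constant number of ordinary instructions that use scratch registers. Blocks are \emph{not} assumed to be atomic.

\subsection{Instrumentation of the Attacker}

The attacker keeps its original instructions. Its copy contains the assignments and assertions, but not the fences. In addition, it has the following blocks.
\begin{center}\small
\begin{tabular}{l@{\ \ }l@{\quad}l}
(A1) & $\stinst$, original to copy: & $\buf[a]\leftarrow\langle v\rangle;\ \adr\leftarrow a$\\[2pt]
(A2) & store, within the copy: & $\buf[a]\leftarrow\langle v\rangle$\\[2pt]
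(A3) & load, within the copy: & if $\buf[a]=\langle u\rangle$ then $r\leftarrow u$ else $r\leftarrow\mem[a]$\\[2pt]
(A4) & $\ldinst$, copy to halt: & $\assert\buf[a]=0;\ \flag\leftarrow\true;\ \acc[a]\leftarrow\LD$
\end{tabular}
\end{center}
Regard each write to $\buf$ as the issue of a store that stays pending. Then $\buf[a]$ holds the newest pending value for $a$, or $0$ if there is none. Hence (A3) is precisely a TSO load, and the test in (A4) is precisely (W5).

\subsection{Instrumentation of Helpers}

In a helper, every original instruction is replaced by (H0). The copy contains the assignments, assertions, and fences. The blocks (H1) to (H5) are added.
\begin{center}\small
\begin{tabular}{l@{\ \ }l@{\quad}l}
(H0) & $\mathit{inst}$, within the original: & $\assert\flag=0;\ \mathit{inst}$\\[2pt]
(H1) & load, original to copy: & $\assert\acc[a]=\ST;\ r\leftarrow\mem[a]$\\[2pt]
(H2) & store, original to copy: & $\assert\acc[a]\ge\LD;\ \mem[a]\leftarrow v;\ \acc[a]\leftarrow\ST$\\[2pt]
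(H3) & load, within the copy: & $r\leftarrow\mem[a];\ \acc[a]\leftarrow\max\{\LD,\acc[a]\}$\\[2pt]
(H4) & store, within the copy: & $\mem[a]\leftarrow v;\ \acc[a]\leftarrow\ST$\\[2pt]
(H5) & any label, copy to halt: & $\assert\acc[\adr]\ne0;\ \suc\leftarrow\true$
\end{tabular}
\end{center}
In (H5), $\acc[\adr]$ refers to the address that is stored in $\adr$.

\subsection{Soundness and Completeness}

A \emph{goal configuration} is a state of $\prog_A$ with $\suc=\true$. The next proof follows the simulation argument of~\cite{BDM}, with the invariants written out.

\begin{theorem}[Soundness and Completeness]\label{thm:instr}
An attack $A$ is feasible in the sense of Definition~\ref{def:attack} iff some SC computation of $\prog_A$ reaches a goal configuration.
\end{theorem}
\begin{proof}
\emph{Soundness.}
Take an SC computation of $\prog_A$ that reaches the goal. A helper can enter its copy or write to $\acc$ only after it has read a non-zero entry of $\acc$. So the attacker executes (A1) and completes (A4), and it does so before any helper passes the test in (H1) or (H2).

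We extract a computation of $\prog$. Keep the steps that execute instructions of $\prog$ or their copies, including the accesses to $\mem[a]$ in (H1) to (H4). Read each write to $\buf$ as an issue, the first being $\isu_s$. Read the update of $r$ in (A3) as a load, and the write to $\acc[a]$ in (A4) as a load $\ell$ from $a$. Drop all other steps and append the commits of the pending stores. By the observation following (A4), and because the attacker's copy has no fences, the result is a candidate for $A$.

We prove two claims by a joint induction along the computation of $\prog_A$.
\begin{enumerate}
\item[(I)] Once a helper has passed the test in (H1) or (H2), all its further events are linked.
\item[(II)] When a value is written to $\acc[a]$, a linked access to $a$ has taken place. If the value is $\ST$, a linked store to $a$ has taken place.
\end{enumerate}
For (I), the test and (II) show that the helper's next event depends on an earlier linked event. Its subsequent events depend on that next event. For (II), there are two kinds of writes. One records the access made by its own block, which is $\ell$ or is linked by (I). The other, in (H3), repeats a value that was written to $\acc[a]$ before.

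The test in (H5) has succeeded with $\adr=\addr(s)$. By (II), a linked event accesses $\addr(s)$. So $A$ is feasible by Lemma~\ref{lem:linked}(b).

\medskip\noindent\emph{Completeness.}
Given a witness, we let $\prog_A$ replay it up to the end of $\tau_3$, running each block without interruption. Before $\ell$, the helpers use (H0). The attacker runs its part of $\tau_1$ in the original code and takes (A1) for $\isu_s$. It runs its part of $\tau_2$ in the copy, which is possible because it executes no fence and no commit while $s$ is pending. For $\ell$ it takes (A4), as (W5) permits.

Along $\tau_3$ we maintain the following invariant for the part of $\ell\cdot\tau_3$ replayed so far: $\acc[a]$ is the largest type of an access to $a$ in this part, and a helper is in its copy iff it has an event in this part. By Lemma~\ref{lem:linked}(a), the next event depends on an event of this part. So either its thread is in the copy already, or the test in (H1) or (H2) succeeds. In both cases the event can be replayed, and the invariant is preserved. By Lemma~\ref{lem:linked}(a) again, some helper accesses $\addr(s)$ in $\tau_3$. At the end this helper executes (H5). \qed
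\end{proof}

Theorems~\ref{thm:attacks} and~\ref{thm:instr} together give the reduction.

\begin{theorem}[From Robustness to SC Reachability]\label{thm:main}
A program $\prog$ is robust iff there is no attack $A$ for which $\prog_A$ reaches a goal configuration under SC.
\end{theorem}

An attack is determined by two instructions, so there are at most quadratically many attacks. Each instruction and each label contributes a constant amount of code, so $\prog_A$ has linear size. No step of the proof bounds the data domain, the addresses, the number of threads, or the buffers.

\begin{remark}\label{rem:paths}
One could read (W3) as allowing arbitrary happens-before paths. Our proof covers Theorem~\ref{thm:attacks} under this reading too: our witnesses remain witnesses, and every witness still has a cycle. The statement of Theorem~\ref{thm:main} does not involve (W3). Theorem~\ref{thm:instr}, however, is true only with the left-to-right condition. Let the attacker store to $x$ and $y$ and then load from $x'$ and $y'$. Let one helper store to $y'$ and load from $y$, and let another store to $x'$ and load from $x$. Run the three threads in this order and commit the attacker's stores last. Every event is reachable from the load of $y'$. Yet for the attack formed by the store to $x$ and the load of $y'$, the second helper can never enter its copy, and $\acc[x]$ stays $0$.
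\end{remark}

\begin{thebibliography}{12}

\bibitem{AARS}
P.~A. Abdulla, M.~F. Atig, G.~Rajanbabu, and S.~Spengler.
On the verification problem of remote direct memory access programs.
arXiv:2605.10631, 2026.

\bibitem{BDM}
A.~Bouajjani, E.~Derevenetc, and R.~Meyer.
Checking robustness against TSO.
arXiv:1208.6152, 2012.
Conference version: Checking and enforcing robustness against TSO. In \emph{ESOP}, 2013.

\bibitem{BMM}
A.~Bouajjani, R.~Meyer, and E.~M\"ohlmann.
Deciding robustness against total store ordering.
In \emph{ICALP}, 2011.

\bibitem{BM}
S.~Burckhardt and M.~Musuvathi.
Effective program verification for relaxed memory models.
In \emph{CAV}, 2008.

\bibitem{CDMM}
G.~Calin, E.~Derevenetc, R.~Majumdar, and R.~Meyer.
A theory of partitioned global address spaces.
In \emph{FSTTCS}, 2013.

\bibitem{DM}
E.~Derevenetc and R.~Meyer.
Robustness against Power is PSPACE-complete.
In \emph{ICALP}, 2014. arXiv:1404.7092.

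\bibitem{DMS}
E.~Derevenetc, R.~Meyer, and S.~Schweizer.
Locality and singularity for store-atomic memory models.
arXiv:1703.04603, 2017.

\bibitem{KSAP}
G.~Kobus Conrado, S.~Spengler, M.~F. Atig, and A.~Pavlogiannis.
A unifying metatheorem on weak-memory robustness.
arXiv:2611.22663, 2026.

\bibitem{LM}
O.~Lahav and R.~Margalit.
Robustness against release/acquire semantics.
In \emph{PLDI}, pages 126--141, 2019.

\bibitem{Lamport}
L.~Lamport.
How to make a multiprocessor computer that correctly executes multiprocess programs.
\emph{IEEE Transactions on Computers}, 28(9):690--691, 1979.

\bibitem{Sewell}
P.~Sewell, S.~Sarkar, S.~Owens, F.~Zappa Nardelli, and M.~O. Myreen.
x86-TSO: a rigorous and usable programmer's model for x86 multiprocessors.
\emph{Communications of the ACM}, 53(7):89--97, 2010.

\bibitem{ShashaSnir}
D.~Shasha and M.~Snir.
Efficient and correct execution of parallel programs that share memory.
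\emph{ACM TOPLAS}, 10(2):282--312, 1988.

\end{thebibliography}

\end{document}
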